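\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]

\def\indep{\perp\!\!\!\perp}
\newcommand{\tmax}{t_{\max}}
\newcommand{\Real}{\mathbf R}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\Xn}{X^{(n)}}
\newcommand{\Yn}{Y^{(n)}}
\newcommand{\Tn}{T^{(n)}}
\newcommand{\An}{A^{(n)}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\G}{\mathcal G}

\title{Finite-Sample Valid and Efficient Randomization Tests\\ with Staggered Adoption of Treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
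This paper studies tests of the hypothesis of no treatment effect when units select into treatment at different dates according to a Cox model with unknown coefficient and unknown baseline hazard. \citet{ST} randomize the identity of the first adopter and prove that their test is valid in the limit, given bounded covariates and a consistent estimator. We construct a randomization test that controls the level at every sample size, requires neither condition, and permits any statistic of all the observed adoption times. The test reassigns the adoption dates uniformly at random, subject to preserving moments of the covariates within blocks of consecutive adopters. We then show that, under random sampling, this guarantee has no first-order cost. The null rejection probability is within $n^{-1/2+o(1)}$ of the nominal level for every statistic. For first-adopter statistics, the $p$-value is asymptotically that of the infeasible test that knows the Cox coefficient. For a suitable statistic, the test attains the local power envelope, whereas first-adopter tests have limiting local power no greater than their level. Finally, we extend the results to smooth nonparametric relative risks and give a variant, valid in the limit, that is efficient and can be sampled in nearly linear time.
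\end{abstract}

\section{Introduction}\label{sec:intro}

This paper studies how to test for a treatment effect when units take up an irreversible treatment at dates that the researcher does not control. A randomization test is attractive in this setting because it needs no model for the outcomes and accepts any test statistic, such as the synthetic control statistic of \citet{ADH}. It does need the distribution of treatment, which in an observational study is unknown.

\citet{ST}, henceforth ST, address this difficulty by modeling the adoption times with a Cox model. Given the date of the first adoption, the identity of the first adopter then has a distribution that depends only on the covariates and the Cox coefficient $\beta$. Their main result, Theorem 3.1, states that the test that estimates this distribution has limiting null rejection probability at most the nominal level $\alpha$, provided that the covariates are bounded and the estimator of $\beta$ is consistent. The result has two limitations. First, validity in finite samples is obtained only when $\beta$ is known. Second, the test randomizes a single adoption, however many are observed. ST explain in their Remark 3.3 that conditioning on even two adoption dates brings in the unknown baseline hazard, and they leave such tests aside.

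We remove both limitations. Our first result is a feasible test that has level $\alpha$ for every sample size, every $\beta$, every baseline hazard, every configuration of the covariates and every statistic of the whole vector of observed adoption times. Our second result shows that, under random sampling, the test is not conservative in large samples, and that it recovers the weights of the infeasible test of ST although it never estimates $\beta$. Our third result shows that it attains the power envelope against effects of order $n^{-1/2}$, including the envelope for tests that know the adoption model. The tests of ST cannot detect such effects with any statistic.

The construction conditions on enough information to make the assignment of dates to units nearly uniform under all the Cox models of interest at once. We cut the sequence of adopters into blocks of length $o(\sqrt n)$. These are short enough that the baseline hazard has almost no influence on the order within blocks. The likelihood of the division into blocks is in turn almost determined by moments of the covariates in each block. The remaining error has an explicit bound that is free of unknown quantities, so we can subtract it from $\alpha$. Recording the moments takes only $o(n)$ bits, and we show that this is too little to affect local power.

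Our approach descends from \citet{Ros}, who removes the coefficient of a logistic propensity score by conditioning on its sufficient statistic, and from approximate co-sufficient sampling \citep{BJ,ZB,XH,BBBJ}. The latter methods also allow any statistic. They are developed for finite-dimensional models, and their bounds exceed the nominal level by a term that depends on the unknown distribution. Here the nuisance parameter includes an unrestricted function and there is no excess. Other recent randomization tests for staggered designs, such as those of \citet{RS}, \citet{ZZ} and \citet{Chen}, treat the distribution of adoption times as known. Section \ref{sec:other} discusses further connections.

We proceed as follows. Section \ref{sec:setup} gives the model. Section \ref{sec:main} defines the test and states the finite-sample result and then the large-sample results. Section \ref{sec:impl} covers computation, the choice of statistic and departures from the Cox model, and Section \ref{sec:conc} concludes. All proofs are in the Appendix.

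\section{Setup and Notation}\label{sec:setup}

We work in the framework of ST. Units $i\in\mathbb N=\{1,\dots,n\}$ are observed at times $t\in\mathbb T=\{1,\dots,\tmax\}$. Unit $i$ has covariates $X_i=(X_{i,t}:t\in\mathbb T)\in\Real^D$, where $X_{i,t}\in\Real^d$ and $D=d\,\tmax$. We call $(s-1,s]$ period $s$ and set $X_{i,t}=X_{i,\lceil t\rceil}$ for $t\in(0,\tmax]$. The unit adopts treatment at time $T_i$. Its potential outcome under adoption at $u$ is $Y_{i,t}(u)$, and we observe $Y_i=(Y_{i,t}(T_i):t\in\mathbb T)$. A superscript $(n)$ collects a variable over units. The null hypothesis is
\begin{equation}\label{eq:null}
H_0:\ \text{the distribution of }\Yn(u^{(n)})\text{ given }\Xn\text{ is the same for all }u^{(n)}\in[0,\infty)^n .
\end{equation}

Adoption times are censored at $\tmax$. Let $A_i=T_i$ if $T_i\le\tmax$ and $A_i=\infty$ otherwise. We call $\An$ the \emph{assignment}, and we call its unordered entries, with multiplicity, the \emph{dates}. The finite dates are $T_{(1)}<\dots<T_{(m)}$, and $I_k$ is the unit that adopts at $T_{(k)}$.

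The finite-sample result uses only the next two assumptions.

\begin{assumption}\label{a:unconf}({\it Unconfoundedness})
The collection of all potential outcomes is independent of $\Tn$ given $\Xn$.
\end{assumption}

\begin{assumption}\label{a:cox}({\it Proportional Hazards})
Given $\Xn$, the $T_i$ are independent, and $T_i$ has a density with hazard $\lambda(t)\exp(X_{i,t}'\beta)$ on $(0,\tmax]$, for some function $\lambda\ge0$ and some $\beta\in\Real^d$.
\end{assumption}

\noindent These are Assumptions 2.1 and 2.2(a)--(c) of ST. We omit their Assumption 2.2(d), bounded support, and their Assumption 2.3, a consistent estimator. As ST note in proving their Lemma 3.1, Assumption \ref{a:unconf} and $H_0$ give
\begin{equation}\label{eq:ci}
\Yn\indep\Tn\mid\Xn .
\end{equation}
They also show that the probability that $I_1=i$, given $T_{(1)}$ and $\Xn$, is
\[
\omega_{i,n}(\beta)=\frac{\exp(X_{i,T_{(1)}}'\beta)}{\sum_{k\in\mathbb N}\exp(X_{k,T_{(1)}}'\beta)} .
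\]
Their infeasible test randomizes $I_1$ with these weights in a \emph{first-adopter statistic}, that is, a function of $(I_1,\Yn,T_{(1)},\Xn)$. Their feasible test substitutes an estimator for $\beta$.

To study our test in large samples we add the following condition.

\begin{assumption}\label{a:iid}({\it Random Sampling})
The numbers $d$ and $\tmax$ are fixed, and the $(X_i,T_i)$ are i.i.d.\ from a fixed distribution under which (a) $X_i$ is bounded; (b) $P\{T_i>\tmax\}>0$; and (c) for each $\gamma\ne0$ there is a period $s$ with $P\{\lceil T_i\rceil=s\}>0$ and ${\rm Var}(X_{i,s}'\gamma)>0$.
\end{assumption}

\section{Main Results}\label{sec:main}

Let $S_n(\An,\Yn,\Xn)$ be any real-valued statistic, with large values indicating an effect. We abbreviate $S_n(a,\Yn,\Xn)$ to $S_n(a)$. The test has three nonrandom tuning parameters: a tolerance $\epsilon\in(0,\alpha)$, a number $\kappa>1$, and an integer
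\begin{equation}\label{eq:K}
K\ge\log(8n\kappa^3/\epsilon^2).
\end{equation}
From them we compute
\[
b=\lceil\epsilon\sqrt n/\kappa^2\rceil,\qquad \delta=\frac{\epsilon^2}{8n},\qquad \mu=\frac{\delta}{\kappa n}.
\]

We first divide the dates into \emph{blocks}. Consecutive dates $T_{(k-1)}$ and $T_{(k)}$ belong to the same block if and only if they lie in the same period, $b$ does not divide $k-1$, and $n-k+1\ge n/\kappa$. The infinite dates, if any, form one further block. For a rearrangement $a$ of $\An$, let $B_j(a)$ be the set of units whose date under $a$ lies in block $j$.

Next, let $\mathcal V\subseteq\Real^n$ be the space of vectors $(\psi(X_1),\dots,\psi(X_n))$, where $\psi$ is a polynomial of degree at most $K$. Let $e_1,\dots,e_N$ be an orthonormal basis of $\mathcal V$ computed from $\Xn$ alone. The rounded block moments and the reference set are
\begin{align*}
Z(a)&=\Big(\Big\lfloor\mu^{-1}\sum_{i\in B_j(a)}e_{l,i}\Big\rfloor\Big)_{j,l},\\
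\Omega&=\{a: a\text{ is a rearrangement of }\An\text{ and }Z(a)=Z(\An)\}.
\end{align*}
With $U$ uniform on $[0,1]$ and independent of the data, define
\begin{equation}\label{eq:p}
\hat p_n=\frac1{|\Omega|}\sum_{a\in\Omega}\Big(\Ind\{S_n(a)>S_n(\An)\}+U\,\Ind\{S_n(a)=S_n(\An)\}\Big).
\end{equation}

This $p$-value is nearly uniform under $H_0$ at any value of $\Xn$ for which the following holds.

\medskip\noindent{\bf Condition H.} Given $\Xn$, the $T_i$ are independent, and their hazards on $(0,\tmax]$ can be written as $\lambda(t)r_{i,\lceil t\rceil}$ with $1\le r_{i,s}\le\kappa$. For each $s\in\mathbb T$, the vectors $(r_{i,s})_{i\in\mathbb N}$ and $(\log r_{i,s})_{i\in\mathbb N}$ are within distance $\delta$ of $\mathcal V$ in the supremum norm.

\medskip\noindent Let $\G$ be the $\sigma$-field generated by $\Xn$, the dates and $Z(\An)$. Write $P_\G$ for the distribution of $\An$ given $\G$, and $\Pi$ for the uniform distribution on $\Omega$.

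\begin{lemma}\label{l:tv}
At any value of $\Xn$ for which Condition H holds, $E[\TV(P_\G,\Pi)\mid\Xn]\le\epsilon$.
\end{lemma}

The Cox model satisfies Condition H when $\beta$ lies in
\[
\mathbb B_\kappa=\Big\{\gamma\in\Real^d:\max_{i,t}|X_{i,t}'\gamma|\le\tfrac12\log\kappa\Big\}.
\]
We do not assume that it does. We guard against the other case with the partial likelihood of \citet{Cox},
\[
L(\gamma)=\prod_{k=1}^m\frac{\exp(X_{I_k,T_{(k)}}'\gamma)}{\sum_{i:T_i\ge T_{(k)}}\exp(X_{i,T_{(k)}}'\gamma)} .
\]

\begin{lemma}\label{l:cox}
Under Assumption \ref{a:cox}, (a) Condition H holds whenever $\beta\in\mathbb B_\kappa$, and (b) for every $\beta$, $P\{L(\beta)\le\alpha L(0)\mid\Xn\}\le\alpha$.
\end{lemma}

\noindent Let $\mathcal E$ be the event that $L(\gamma)\le\alpha L(0)$ for all $\gamma\notin\mathbb B_\kappa$. Our test is
\begin{equation}\label{eq:test}
\phi_n=\Ind\{\hat p_n\le\alpha-\epsilon\}\,\Ind_{\mathcal E}.
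\end{equation}

\begin{theorem}\label{t:main}
Suppose Assumptions \ref{a:unconf} and \ref{a:cox} hold. For every $n$, every statistic $S_n$ and every choice of the tuning parameters,
\[
E[\phi_n\mid\Xn]\le\alpha\quad\text{under }H_0 .
\]
\end{theorem}

The theorem places no restriction on $d$, on $\tmax$ or on the dependence of outcomes across units. Setting $U=1$ can only increase $\hat p_n$, so the theorem also covers the non-randomized test.

Validity would be of little interest if $\Omega$ were too small to be useful. The next two theorems rule this out in large samples. In both we take
\begin{equation}\label{eq:tune}
\kappa=\log n,\qquad \frac{(\log n)^{2D+5}}{\sqrt n}\le\epsilon\to0,\qquad K\text{ the least integer satisfying \eqref{eq:K}}.
\end{equation}
Let $\hat\omega_{i,n}$ be the fraction of the assignments in $\Omega$ in which unit $i$ adopts first.

\begin{theorem}\label{t:exact}
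Suppose Assumptions \ref{a:unconf}--\ref{a:iid} and \eqref{eq:tune} hold.
\begin{itemize}
\item[(a)] There is $c>0$ such that, for all large $n$ and every statistic $S_n$,
\[
\alpha-2\epsilon-e^{-cn}\le E[\phi_n]\le\alpha\quad\text{under }H_0 .
\]
\item[(b)] Whether or not $H_0$ holds, $\sum_{i\in\mathbb N}|\hat\omega_{i,n}-\omega_{i,n}(\beta)|\stackrel P\to0$.
\end{itemize}
\end{theorem}

For any first-adopter statistic, the sum in (b) bounds the difference between $\hat p_n$ and the infeasible $p$-value of ST, when ties are treated in the same way. On the statistics that ST allow, the two $p$-values thus agree in the limit under the null hypothesis and under every alternative.

We now turn to what is gained from the other adoptions. Under $P_0$, let the units be i.i.d., with $Y_i$ drawn from $Q(\cdot\mid X_i)$ independently of $T_i$. Under $P_n$, let the units be i.i.d.\ with the same distribution of $(X_i,T_i)$, and let $Y_i$ given $(X_i,A_i)$ have density $q_n(X_i,A_i,\cdot)$ with respect to $Q(\cdot\mid X_i)$. We call $P_n$ a \emph{local alternative with score $h$} if
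\begin{equation}\label{eq:qmd}
\|\sqrt n(\sqrt{q_n}-1)-h/2\|\to0,
\end{equation}
where $\|\cdot\|$ is the norm of $L^2(P_0)$. For a square-integrable function $g$ of $(X_i,A_i,Y_i)$, put
\[
\tilde g=g-E_0[g\mid X_i,A_i]-E_0[g\mid X_i,Y_i]+E_0[g\mid X_i].
\]
Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{t:power}
Suppose Assumptions \ref{a:unconf}--\ref{a:iid} and \eqref{eq:tune} hold, and let $P_n$ be a local alternative with score $h$.
\begin{itemize}
\item[(a)] If $S_n=\sum_ig(X_i,A_i,Y_i)$ with $\|g\|<\infty$ and $\|\tilde g\|>0$, then
\[
E_{P_n}[\phi_n]\to\Phi\big(E_0[\tilde g\tilde h]/\|\tilde g\|-z_{1-\alpha}\big).
\]
\item[(b)] Consider any tests whose limiting rejection probability is at most $\alpha$ along every sequence of null distributions with the given distribution of $(X_i,T_i)$. Their limiting power under $P_n$ is at most $\Phi(\|\tilde h\|-z_{1-\alpha})$. The test in (a) attains this bound when $\tilde g$ is a positive multiple of $\tilde h$.
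\item[(c)] For any sequence of first-adopter statistics, the infeasible test of ST has limiting power at most $\alpha$ under $P_n$. So does their feasible test with any consistent estimator.
\end{itemize}
\end{theorem}

\noindent The tests in (b) may use the true $\beta$ and $\lambda$. Neither ignorance of the adoption model nor validity in finite samples therefore reduces the attainable local power.

\begin{remark}\label{r:small}({\it Small samples}).
Theorem \ref{t:main} holds for every $n$, but the results on power are asymptotic, and our constants are chosen to keep the proofs simple. When $\sqrt n\le\kappa^2/\epsilon$, each finite date is its own block and $\Omega$ will typically contain only the observed assignment. We do not claim that \eqref{eq:test} has useful power with a few dozen units, as in the application of ST.
\end{remark}

\section{Implementation and Related Discussion}\label{sec:impl}

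Enumeration of $\Omega$ can be avoided with the parallel method of \citet{BC}. Take any symmetric Markov kernel on $\Omega$ that is determined by $\G$. One example proposes a random permutation of the dates, from a distribution invariant under inversion, and accepts it if $Z$ is unchanged.

\begin{algorithm}\label{alg}\hspace{1cm}
\begin{enumerate}
\item[]{\bf Step 1}: Compute the blocks and $Z(\An)$, and check whether $\mathcal E$ occurs.
\item[]{\bf Step 2}: Run the chain from $\An$ for a fixed number of steps. From the endpoint, make $R$ independent runs of the same length, ending at $a^1,\dots,a^R$.
\item[]{\bf Step 3}: Apply \eqref{eq:test} with $(1+\#\{l:S_n(a^l)\ge S_n(\An)\})/(R+1)$ in place of $\hat p_n$.
\end{enumerate}
\end{algorithm}

\noindent If $\An$ had distribution $\Pi$, then $\An,a^1,\dots,a^R$ would be exchangeable. The proof of Theorem \ref{t:main} therefore applies to Algorithm \ref{alg} however slowly the chain mixes. Theorems \ref{t:exact} and \ref{t:power} concern the exact $p$-value \eqref{eq:p}, and we prove no bound on the mixing time. Section \ref{sec:fast} gives an alternative that can be sampled directly.

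\subsection{Choice of \texorpdfstring{$S_n$}{Sn}}

The power in Theorem \ref{t:power}(a) depends on $g$ only through $\tilde g$, so the reference set carries out the covariate adjustment. For example, let $w(u)=(\Ind\{u\le t\}:t\in\mathbb T)$ and suppose that
\[
Y_i(u)=m_0(X_i)+n^{-1/2}\tau\,w(u)+\varepsilon_i,\qquad \tau>0,
\]
where $m_0$ is square integrable and $\varepsilon_i\sim N(0,\Sigma)$ is independent of $(X_i,T_i)$, with $\Sigma$ nonsingular. The score is $h=\tau w(A_i)'\Sigma^{-1}(Y_i-m_0(X_i))$, and $g=w(A_i)'\Sigma^{-1}Y_i$ has $\tilde g=\tilde h/\tau$. If $\Sigma$ is a multiple of the identity, the sum of all post-adoption outcomes is thus an efficient statistic, whatever $m_0$, $\beta$ and $\lambda$ may be.

\subsection{Robustness to Misspecification}

Condition H does not require log-linear relative risks. With a larger $K$, the same test accommodates relative risks that change freely between periods and depend nonparametrically on the whole covariate path.

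\begin{theorem}\label{t:np}
Suppose Assumptions \ref{a:unconf} and \ref{a:iid} hold, and that $T_i$ given $X_i$ has hazard $\lambda(t)\exp(\theta_{\lceil t\rceil}(X_i))$, where each $\theta_s:\Real^D\to\Real$ has $2D+1$ continuous derivatives. Take $\kappa=\log n$, $\epsilon=1/\log n$ and $K=\lceil n^{1/(2D)}/(\log n)^5\rceil$. Then the conclusions of Theorem \ref{t:exact}(a) and Theorem \ref{t:power}(a)--(b) hold.
\end{theorem}

\subsection{A Variant with Direct Sampling}\label{sec:fast}

If validity in the limit is enough, all the adoption times can be used at low computational cost. Let $\Lambda(t)=\int_0^t\lambda$. Suppose that estimators computed from $(\An,\Xn)$ satisfy
\begin{equation}\label{eq:rootn}
|\hat\beta_n-\beta|+\sup_{t\le\tmax}|\hat\Lambda_n(t)-\Lambda(t)|=O_P(n^{-1/2});
\end{equation}
see \citet{AG} for the Cox and Breslow estimators. Define
\begin{equation}\label{eq:fx}
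f(t,x)=x_{\lceil t\rceil}'\beta-\int_0^{t\wedge\tmax}\exp(x_{\lceil u\rceil}'\beta)\,d\Lambda(u),
\end{equation}
omitting the first term when $t=\infty$, and let $\hat f$ be its plug-in estimate.

Partition $\Real^D$ into cubes of side $\eta=n^{-1/(2D)}$. Split the units in each cube, in order of their indices, into groups of size $\nu=\lceil\log\log n\rceil$, and leave any remaining units as singletons. Independently across groups, permute the $A_i$ within the group, giving the result $a$ probability proportional to $\exp\sum_i\hat f(a_i,X_i)$. One draw takes $n^{1+o(1)}$ operations. Let $\tilde p_n$ be \eqref{eq:p} with this distribution in place of $\Pi$.

\begin{theorem}\label{t:fast}
Suppose Assumptions \ref{a:unconf}--\ref{a:iid} and \eqref{eq:rootn} hold. For any sequence of statistics, $P\{\tilde p_n\le\alpha\}\to\alpha$ under $H_0$. The test $\Ind\{\tilde p_n\le\alpha\}$ also satisfies the conclusion of Theorem \ref{t:power}(a).
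\end{theorem}

\subsection{Relationship to Other Methods}\label{sec:other}

By \eqref{eq:ci}, our tests are tests of conditional independence. Conditioning on the unordered values of a variable, and bounding the error of a test by a total variation distance, are features of the conditional permutation test of \citet{BWBS}. Their guarantee requires an estimate of the assignment distribution whose error is small for the whole sample, typically obtained from a larger auxiliary sample. The variant in Section \ref{sec:fast} combines their weights with the local permutations studied by \citet{KNBW} and \citet{CHB}, much as \citet{PH} do for matched designs with a binary treatment. \citet{BM} condition on covariate balance in experiments with a known design.

Local optimality of asymptotically valid tests built from products of estimated residuals is established by \citet{NCDK}. Theorem \ref{t:power} obtains optimality for a test that is valid in finite samples and fits no regression. The event $\mathcal E$ combines the intersection--union principle \citep{Ber} with Markov's inequality for a likelihood ratio, as in \citet{WRB}. For first-adopter statistics alone, one could also obtain validity in finite samples by maximizing the $p$-value of ST over a confidence set for $\beta$, following \citet{BB}. That test would still randomize only one adoption.

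\section{Concluding Remarks}\label{sec:conc}

We have shown that an unknown Cox model for adoption times supports a randomization test that uses every observed adoption, is valid at every sample size for every statistic, and is locally efficient. Our results are theoretical, and we have not examined the tests numerically. We do not know whether a single test can combine the guarantees of Theorems \ref{t:main} and \ref{t:power} with the running time in Section \ref{sec:fast}, or whether the smoothness required in Theorem \ref{t:np} is necessary.

\appendix
\section{Appendix}

We drop the superscript $(n)$. When the hazards are $\lambda(t)r_{i,\lceil t\rceil}$, we write $\Lambda(t)=\int_0^{t\wedge\tmax}\lambda$ and
\[
f_i(t)=\log r_{i,\lceil t\rceil}-\int_0^{t\wedge\tmax}r_{i,\lceil u\rceil}\,d\Lambda(u),
\]
omitting the first term when $t=\infty$. Given $X$, the variable $A_i$ has density $\exp f_i$ with respect to the sum of $d\Lambda$ and a unit mass at $\infty$. This measure is common to all units. Hence, for each rearrangement $a$ of the dates,
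\begin{equation}\label{eq:lik}
P\{A=a\mid X,\text{dates}\}\propto\exp\ell(a),\qquad\ell(a)=\sum_if_i(a_i).
\end{equation}
Put $T_{(0)}=0$, and let $\Delta_k=\Lambda(T_{(k)})-\Lambda(T_{(k-1)})$ for $k\le m$ and $\Delta_k=0$ for $m<k\le n$. If all $r_{i,s}\ge1$, each hazard is at least $\lambda$, and the total hazard after $k-1$ adoptions is at least $(n-k+1)\lambda$. Thus, for $x\ge0$,
\begin{equation}\label{eq:tails}
P\{\Lambda(A_i)>x\mid X\}\le e^{-x},\qquad P\{\Delta_k>x\mid X\}\le e^{-(n-k+1)x}.
\end{equation}
Finally, the coefficients of $v\in\mathcal V$ in the basis $(e_l)$ have absolute sum at most $\sqrt N|v|_2\le n|v|_\infty$. For $a,a'\in\Omega$ and every block $j$, it follows that
\begin{equation}\label{eq:bal}
\Big|\sum_{i\in B_j(a)}v_i-\sum_{i\in B_j(a')}v_i\Big|\le n\mu|v|_\infty=\frac\delta\kappa|v|_\infty .
\end{equation}

\subsection{Proof of Lemma \ref{l:tv}}

Fix $X$. Let block $j$ contain $n_j$ dates, and let $\bar f_{i,j}$ and $\bar\Lambda_j$ be the averages of $f_i$ and $\Lambda$ over them. Write $\ell=\ell_1+\ell_2$, where $\ell_1(a)=\sum_j\sum_{i\in B_j(a)}\bar f_{i,j}$.

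Consider $\ell_1$ first. The vector $(\bar f_{i,j})_i$ is a linear combination of the vectors in Condition H, with coefficients of absolute sum at most $1+\bar\Lambda_j$. It is therefore within $\delta(1+\bar\Lambda_j)$ of some $v\in\mathcal V$ with $|v|_\infty\le2\kappa(1+\bar\Lambda_j)$. By \eqref{eq:bal},
\[
\max_\Omega\ell_1-\min_\Omega\ell_1\le\sum_j(1+\bar\Lambda_j)(2\delta n_j+2\delta)\le4\delta\sum_i(1+\Lambda(A_i))=:\rho_1 .
\]
By \eqref{eq:tails}, $E\rho_1\le8n\delta=\epsilon^2$.

Now consider $\ell_2$. The block of infinite dates contributes nothing to it. If finite block $j$ lies in period $s_j$, then
\[
\ell_2(a)=-\sum_{j\text{ finite}}\ \sum_{i\in B_j(a)}r_{i,s_j}\big(\Lambda(a_i)-\bar\Lambda_j\big).
\]
The set $\Omega$ is invariant under permutations within blocks. Under $\Pi$, given the sets $B_j$, the orders within blocks are therefore independent and uniform, and $\ell_2$ has mean zero. Let $w_j$ be the increase of $\Lambda$ from the first to the last date of block $j$. A transposition in that block changes $\ell_2$ by at most $\kappa w_j$. Reveal the units holding the successive dates one at a time. The completions that follow two different choices at a given step correspond under a transposition, so each martingale increment in block $j$ lies, given the past, in an interval of length $\kappa w_j$. Hoeffding's lemma gives
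\[
\log E_\Pi e^{\ell_2}\le\frac{\kappa^2}8\sum_jn_jw_j^2=:\rho_2 .
\]
For each $k\le m$, the width $w_j$ of the block containing $T_{(k)}$ is at most the sum of $\Delta_l$ over the nonrandom set
\[
\{l\le n:\lceil l/b\rceil=\lceil k/b\rceil,\ b\nmid(l-1),\ n-l+1\ge n/\kappa\}.
\]
This set has at most $b-1$ elements, and each such $\Delta_l$ has $L^2$ norm at most $\sqrt2\kappa/n$ by \eqref{eq:tails}. Using Minkowski's inequality and summing over $k$,
\[
E\rho_2\le\frac{\kappa^2}8\cdot n\cdot\frac{2\kappa^2(b-1)^2}{n^2}\le\frac{\epsilon^2}4 .
\]

By \eqref{eq:lik}, $P_\G$ is proportional to $e^\ell$ on $\Omega$. Hence the Kullback--Leibler divergence satisfies ${\rm KL}(\Pi\|P_\G)=\log E_\Pi e^\ell-E_\Pi\ell\le\rho_1+\rho_2$. The inequalities of Pinsker and Jensen give $E\,\TV(P_\G,\Pi)\le(E[\rho_1+\rho_2]/2)^{1/2}\le\epsilon$. \qed

\subsection{Proof of Lemma \ref{l:cox}}

(a) Let $y_{i,s}=X_{i,s}'\beta+\frac12\log\kappa\in[0,\log\kappa]$. Take $r_{i,s}=\exp y_{i,s}$ and divide $\lambda$ by $\sqrt\kappa$. The vector $(y_{i,s})_i$ belongs to $\mathcal V$, as does any polynomial of degree $K$ applied to it coordinatewise. For $0\le y\le\log\kappa$, \eqref{eq:K} gives
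\[
0\le e^y-\sum_{l\le K}\frac{y^l}{l!}\le e^{-K}\sum_{l>K}\frac{(ey)^l}{l!}\le e^{-K}\kappa^3\le\delta .
\]

(b) Let $W(t)=\sum_{i:T_i\ge t}\exp(X_{i,t}'\beta)$. Given $X$, the density of $(T_{(k)},I_k)_{k\le m}$ is
\[
L(\beta)\prod_{k\le m}\big(\lambda(T_{(k)})W(T_{(k)})\big)\exp\Big(-\int_0^{\tmax}W(t)\lambda(t)\,dt\Big).
\]
Replacing the factor $L(\beta)$ by $L(0)$ gives another probability density. It describes the process in which adoptions occur at total rate $\lambda W$ and each adopter is chosen uniformly from the untreated units. Thus $E[L(0)/L(\beta)\mid X]=1$, and Markov's inequality applies. \qed

\subsection{Proof of Theorem \ref{t:main}}

Fix $X$, which determines $\mathbb B_\kappa$. If $\beta\notin\mathbb B_\kappa$, then $\mathcal E$ implies $L(\beta)\le\alpha L(0)$, and Lemma \ref{l:cox}(b) gives the result.

Otherwise Condition H holds, by Lemma \ref{l:cox}(a). By \eqref{eq:ci}, the distribution of $A$ given $(\G,Y)$ is $P_\G$. If it were $\Pi$, then $\hat p_n$ would be exactly uniform. Lemma \ref{l:tv} therefore gives
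\begin{equation}\label{eq:two}
|P\{\hat p_n\le x\mid X\}-x|\le\epsilon,\qquad 0\le x\le1 .
\end{equation}
Take $x=\alpha-\epsilon$. \qed

\subsection{Auxiliary Lemmas}

To cover Theorem \ref{t:np} as well, we argue under the following general condition.

\medskip\noindent{\bf Condition G.} Assumptions \ref{a:unconf} and \ref{a:iid} hold, and the hazards are $\lambda(t)r_{\lceil t\rceil}(X_i)$ with $1\le r_s\le\kappa_0$ for a constant $\kappa_0$. Condition H holds almost surely for all large $n$. Moreover, $\epsilon\to0$, $\kappa\to\infty$ and $K^D\log n=o(b)$.

\medskip\noindent The hypotheses of Theorems \ref{t:exact} and \ref{t:power} imply Condition G, after rescaling $\lambda$. Indeed, $\beta\in\mathbb B_\kappa$ for large $n$, and \eqref{eq:tune} gives $K=O(\log n)$ and $b\ge(\log n)^{2D+3}$. In that case we even have
\begin{equation}\label{eq:strong}
K^D\log n=o(\sqrt b).
\end{equation}
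Under Condition G, $\Lambda(\tmax)<\infty$ by Assumption \ref{a:iid}(b). Also $K\to\infty$, $b\to\infty$ and $b=o(\sqrt n)$. Since $\epsilon\sqrt n\ge\kappa^2$ for large $n$, we have $\log(1/\mu)=O(\log n)$.

\begin{lemma}\label{l:pre}
Under Condition G there is $c>0$ with $P(\mathcal E)\ge1-e^{-cn}$ for all large $n$.
\end{lemma}

\begin{proof}
Sums over $s$ run over the periods with $\pi_s=P\{\lceil A_i\rceil=s\}>0$. Every risk set has at most $n$ members and contains all the censored units. Hence $n^{-1}\log(L(\gamma)/L(0))\le G_n(\gamma)$, where
\[
G_n(\gamma)=\frac1n\sum_s\sum_{i:\lceil A_i\rceil=s}\Big(X_{i,s}'\gamma-\log\Big(\frac1n\sum_{j:A_j=\infty}e^{X_{j,s}'\gamma}\Big)\Big).
\]
When some unit is censored, $G_n$ is finite and concave, and $G_n(0)\ge0$. With $\bar x_s=E[X_{i,s}\mid\lceil A_i\rceil=s]$, its population version is
\[
G(\gamma)=-\sum_s\pi_s\log E\big[\Ind\{A_i=\infty\}e^{(X_{i,s}-\bar x_s)'\gamma}\big].
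\]
Because $P\{A_i=\infty\mid X_i\}\ge e^{-\kappa_0\Lambda(\tmax)}$, there is a constant $C$ such that
\[
G(\gamma)\le C-\sum_s\pi_s\log E\big[e^{(X_{i,s}-\bar x_s)'\gamma}\,\big|\,\lceil A_i\rceil=s\big].
\]
The last sum is convex in $\gamma$ and vanishes at zero. The distribution of $X_i$ given $\lceil A_i\rceil=s$ is equivalent to its marginal distribution, so the sum is positive elsewhere by Jensen's inequality and Assumption \ref{a:iid}(c). It therefore tends to infinity with $|\gamma|$, and $G\le-2$ on some sphere centered at zero.

The sample means that make up $G_n$ have summands that are bounded and Lipschitz in $\gamma$ on this sphere, and the means inside the logarithms have expectations bounded away from zero. Hoeffding's inequality on a finite net shows that $G_n\le-1$ on the sphere, except with exponentially small probability. By concavity, $G_n\le-1$ outside the sphere as well. For large $n$ the enclosed ball lies in $\mathbb B_\kappa$ and $e^{-n}\le\alpha$, so $\mathcal E$ occurs.
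\end{proof}

The next lemma measures how little $\G$ reveals. Fix finitely many cut points. Divide $(0,\tmax]$ into $O(\sqrt n)$ nonrandom left-open intervals, called bins, whose endpoints include the integers and the cut points and on each of which $\Lambda$ increases by at most $n^{-1/2}$. Let $\mathcal R(a)$ record the ordered list of adopters under $a$ and the number of dates in each bin. Put
\[
\zeta_n=\sqrt n\log n+nK^D(\log n)/b=o(n).
\]

\begin{lemma}\label{l:dom}
Under Condition G there is a constant $C$ such that, with probability tending to one,
\[
P\{\mathcal R(A)=\varrho\mid\G\}\le e^{C\zeta_n}P\{\mathcal R(A)=\varrho\mid X\}\quad\text{for all }\varrho .
\]
\end{lemma}

\begin{proof}
For a fixed ordered list $o$ of adopters, moving the dates within their bins changes $\ell$ by at most $\kappa_0\sqrt n$. By \eqref{eq:lik}, it changes $P\{o\mid X,\text{dates}\}$ by a factor of at most $e^{2\kappa_0\sqrt n}$. Averaging over the dates with the same bin counts gives
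\[
P\{o\mid X,\text{dates}\}\le e^{2\kappa_0\sqrt n}P\{o\mid X,\text{counts}\}.
\]
Let $p_1$ be the probability of the realized value of $Z$ given $X$ and the dates. Let $p_2$ be the probability of the realized counts given $X$. Then
\[
P\{\mathcal R(A)=\varrho\mid\G\}\le\frac{e^{2\kappa_0\sqrt n}}{p_1p_2}P\{\mathcal R(A)=\varrho\mid X\}.
\]
A variable with at most $M$ possible values takes one of probability below $1/(nM)$ with probability at most $1/n$. The counts have $(n+1)^{O(\sqrt n)}$ possible values. With probability tending to one, at least $n/\kappa$ dates are infinite, and there are then at most $n/b+\tmax+2$ blocks. Each block contributes $N\le(K+1)^D$ coordinates to $Z$, each with at most $2\sqrt n/\mu+2$ possible values. Thus $1/(p_1p_2)\le e^{O(\zeta_n)}$ with probability tending to one.
\end{proof}

The last lemma gives the limiting form of the $p$-value for a general conditioning $\sigma$-field $\mathcal H$, with $\sigma(X)\subseteq\mathcal H\subseteq\sigma(X,A)$. Let $A'$ be drawn from the distribution of $A$ given $\mathcal H$, conditionally independently of $(A,Y)$. We call a function a \emph{step function} if it is bounded and depends on each time argument only through a fixed finite partition into left-open intervals and $\{\infty\}$.

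\begin{lemma}\label{l:clt}
Suppose Assumption \ref{a:iid} holds and that, under $P_0$,
\begin{itemize}
\item[(i)] $\sum_i\psi(X_i)(\Ind\{A_i\le u\}-\Ind\{A_i'\le u\})=o_P(\sqrt n)$ for every polynomial $\psi$ and every $u\le\tmax$;
\item[(ii)] $\sum_i\chi(X_i,A_i,A_i')=o_P(n)$ for every step function $\chi$ such that $E[\chi(x,t,A_i)\mid X_i=x]=0$ for all $x$ and $t$.
\end{itemize}
Let $S_n$ be as in Theorem \ref{t:power}(a), and let $V_n=n^{-1/2}\sum_i\tilde g(X_i,A_i,Y_i)$. Under $P_0$, the $p$-value \eqref{eq:p}, computed with the distribution of $A$ given $\mathcal H$ in place of $\Pi$, equals $1-\Phi(V_n/\|\tilde g\|)+o_P(1)$.
\end{lemma}

\begin{proof}
Under $P_0$, the assignments $A$ and $A'$ are i.i.d.\ given $(\mathcal H,Y)$. In particular, $(X,A',Y)$ has the distribution of $(X,A,Y)$. Since $A_i\indep Y_i\mid X_i$, the map $g\mapsto\tilde g$ is an orthogonal projection, and $E_0[\tilde g\mid X_i,A_i]=E_0[\tilde g\mid X_i,Y_i]=0$. Define $V_n'$ from $A'$ as $V_n$ is defined from $A$. With $g_1=E_0[g\mid X_i,A_i]$,
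\[
\frac{S_n(A')-S_n(A)}{\sqrt n}=V_n'-V_n+R_n(g_1),\qquad R_n(v)=\frac1{\sqrt n}\sum_i\big(v(X_i,A_i')-v(X_i,A_i)\big).
\]
The variable $R_n(v)$ is a difference of two normalized i.i.d.\ sums with the same mean, so its $L^2$ norm is at most $2\|v\|$. By (i), it is $o_P(1)$ on the span of the functions $\psi(x)\Ind\{t\le u\}$ and $\psi(x)$. This span is dense in $L^2$ of the distribution of $(X_i,A_i)$, because $X_i$ is bounded. Hence $R_n(g_1)=o_P(1)$.

We next show that $(V_n,V_n')$ converges in distribution to a pair of independent $N(0,\|\tilde g\|^2)$ variables. Replacing $g$ by $g_0$ changes each coordinate by at most $\|g-g_0\|$ in $L^2$. We may therefore assume that $g$, and hence $\tilde g$, is a step function. Given $(X,A,A')$, the $Y_i$ are independent with distributions $Q(\cdot\mid X_i)$, so $(V_n,V_n')$ is a normalized sum of independent, bounded, centered vectors. Both conditional variances tend to $\|\tilde g\|^2$ in probability by the law of large numbers. The conditional covariance is $n^{-1}\sum_i\chi(X_i,A_i,A_i')$, where
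\[
\chi(x,t,t')=\int\tilde g(x,t,y)\,\tilde g(x,t',y)\,Q(dy\mid x).
\]
It tends to zero in probability by (ii). The Lindeberg--Feller theorem proves the claim.

We finish with the argument of \citet{Hoe}. Since $V_n$ and $V_n'$ are i.i.d.\ given $(\mathcal H,Y)$, the first two moments of $P\{V_n'\le x\mid\mathcal H,Y\}$ tend to $\Phi(x/\|\tilde g\|)$ and its square. This conditional distribution function therefore converges in probability, and it does so uniformly in $x$ because the limit is continuous. It is also the distribution function of $V_n'$ given $(X,A,Y)$. Together with $R_n(g_1)=o_P(1)$, this proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{t:exact}}

(a) Under Condition G, \eqref{eq:two} holds for all large $n$. Combine it with Lemma \ref{l:pre}.

(b) By \eqref{eq:strong} and $b=o(\sqrt n)$, we have $\zeta_n=o(n/\sqrt b)$. Choose a multiple $M=Jb$ of $b$ with $\zeta_n=o(M)$ and $M=o(n/\sqrt b)$. Let $s_0$ be the first period in which adoption has positive probability, and let $F=\{m\ge M,\ T_{(M)}\le s_0\}$. Then $P(F)\to1$. On $F$, for large $n$, the first $J$ blocks have size $b$ and lie in period $s_0$. The weights $\omega_{i,n}(\beta)$ then coincide with the distribution $\omega$ on $\mathbb N$ that is proportional to $r_{s_0}(X_i)$.

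For $j\le J$, let $\hat\omega^j$ be the distribution under $\Pi$ of the unit that holds a given date in block $j$. It is the same for all dates in the block. Put $d_j=\TV(\hat\omega^j,\omega)$. We must show that $E[d_1\Ind_F]\to0$. We first bound the average of the $d_j$ and then compare $d_1$ with each of them.

Choose $\G$-measurable sets $H_j\subseteq\mathbb N$ with $d_j=\hat\omega^j(H_j)-\omega(H_j)$. Then $J^{-1}\sum_jd_j=E_\Pi\Xi$, where
\[
\Xi(a)=\frac1M\sum_{k\le M}\Big(\Ind\{I_k(a)\in H_{\lceil k/b\rceil}\}-\omega(H_{\lceil k/b\rceil})\Big)
\]
and $I_k(a)$ is the $k$th adopter under $a$. Given $X$, the earlier adoptions and a date $T_{(k)}\le s_0$, the unit $I_k$ has distribution $\omega$ conditioned on the untreated units. For $k\le M$, this is within $\kappa_0M/n$ of $\omega$ in total variation. For any \emph{fixed} sets $H_j$ and any $x>0$, the Azuma--Hoeffding inequality thus gives
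\[
P\{F,\ \Xi(A)>x+\kappa_0M/n\mid X\}\le e^{-2Mx^2}.
\]
This event is determined by $\mathcal R(A)$. Lemma \ref{l:dom} holds for all $\varrho$ at once, so it applies also when the sets are $\G$-measurable. With probability tending to one,
\[
P_\G\{\Xi>x+\kappa_0M/n\}\le e^{C\zeta_n-2Mx^2}\to0 .
\]
Since $|\Xi|\le1$ and $x$ is arbitrary, Lemma \ref{l:tv} yields
\begin{equation}\label{eq:avg}
\frac1J\sum_{j\le J}E[d_j\Ind_F]\to0 .
\end{equation}

For $2\le j\le J$, let $\sigma_j$ exchange the units of ranks $k$ and $(j-1)b+k$ for every $k\le b$. This map exchanges two rows of $Z$, so it carries the reference set of $A$ onto that of $\sigma_jA$. Hence $d_1(A)=d_j(\sigma_jA)$. Condition on $X$, the dates, the $b$ unordered pairs of exchanged units and the ranks of all other units. By \eqref{eq:lik}, the orientations of the pairs are independent, with log odds at most $\kappa_0\Lambda(T_{(M)})$ in absolute value. The map $\sigma_j$ reverses all of them. The divergence between Bernoulli distributions with log odds $x$ and $-x$ is $x\tanh(x/2)\le x^2/2$. By Pinsker's inequality, the conditional distributions of $A$ and $\sigma_jA$ are within $\sqrt b\,\kappa_0\Lambda(T_{(M)})/2$ in total variation. By \eqref{eq:tails}, $E[\Lambda(T_{(M)})\Ind_F]\le M/(n-M)$. Therefore, uniformly in $j$,
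\[
E[d_1\Ind_F]\le E[d_j\Ind_F]+O(\sqrt b\,M/n)=E[d_j\Ind_F]+o(1).
\]
Average over $j$ and apply \eqref{eq:avg}. \qed

\subsection{Proof of Theorem \ref{t:power}}

We use two standard facts about differentiability in quadratic mean \citep[Chapter 25]{vdV}. First, \eqref{eq:qmd} implies that the log likelihood ratio of the sample under $P_n$ relative to $P_0$ is $n^{-1/2}\sum_ih_i-\|h\|^2/2+o_{P_0}(1)$, where $h_i=h(X_i,A_i,Y_i)$. In particular, the two sequences are mutually contiguous. Second, the distribution of a function $\xi_i$ of one observation is again differentiable in quadratic mean, with score $E_0[h\mid\xi_i]$. Since $q_n$ is a conditional density, we also have $E_0[h\mid X_i,A_i]=0$. Thus $h=\tilde h+\bar h$ is an orthogonal decomposition, where $\bar h=E_0[h\mid X_i,Y_i]$.

(a) We verify the hypotheses of Lemma \ref{l:clt} for $\mathcal H=\G$ under Condition G. For (i), the vector $(\psi(X_i))_i$ is bounded and lies in $\mathcal V$ for large $n$. The dates not exceeding $u$ consist of whole blocks and part of at most one more. By \eqref{eq:bal}, the whole blocks contribute $O(n\delta)=o(1)$ to the sum. The partial block contributes $O(b)=o(\sqrt n)$.

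For (ii), include the cut points of $\chi$ among the endpoints of the bins, and hold $(X,A)$ fixed. Then $\sum_i\chi(X_i,A_i,a_i)$ is a function of $\mathcal R(a)$. If $a$ is a fresh draw from the distribution of the assignment given $X$, the summands are independent, bounded and centered. By Hoeffding's inequality, the sum then exceeds $xn$ in absolute value with probability at most $2e^{-c'x^2n}$, for a constant $c'>0$. By Lemma \ref{l:dom}, the corresponding probability for $a=A'$ is at most $2e^{C\zeta_n-c'x^2n}\to0$, on an event of probability tending to one.

Lemmas \ref{l:clt} and \ref{l:tv} now give $\hat p_n=1-\Phi(V_n/\|\tilde g\|)+o_P(1)$ under $P_0$, and hence under $P_n$ by contiguity. By Le Cam's third lemma, $V_n$ converges under $P_n$ to $N(E_0[\tilde gh],\|\tilde g\|^2)$, and $E_0[\tilde gh]=E_0[\tilde g\tilde h]$. The result follows because $\epsilon\to0$ and $P(\mathcal E)\to1$.

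(b) Let $\bar h_n$ be $\bar h\Ind\{|\bar h|\le n^{1/4}\}$ minus its conditional mean given $X_i$. Under $\bar P_n$, let $Y_i$ be independent of $T_i$ given $X_i$, with density $1+n^{-1/2}\bar h_n$ with respect to $Q(\cdot\mid X_i)$, and let all potential outcomes of unit $i$ equal $Y_i$. For large $n$ this is a distribution that satisfies $H_0$ and Assumption \ref{a:unconf}. Since $E_0[\bar h\mid X_i]=0$, it satisfies \eqref{eq:qmd} with score $\bar h$. The log likelihood ratio of $P_n$ relative to $\bar P_n$ is therefore
\[
n^{-1/2}\sum_i\tilde h_i-\|\tilde h\|^2/2+o_P(1).
\]
By Le Cam's third lemma and orthogonality, it converges under $\bar P_n$ to $N(-\|\tilde h\|^2/2,\|\tilde h\|^2)$. The Neyman--Pearson lemma gives the bound.

(c) Choose $u<\tmax$ with $P\{T_i<u\}>0$, and let $\xi_i=(X_i,Y_i,A_i\wedge u)$. On the event $\{\min_iT_i<u\}$, whose probability tends to one, the infeasible $p$-value $p_n^\circ$ of ST is a function of $(\xi_i)_{i\in\mathbb N}$. By the second fact above, the distributions of $\xi_i$ under $P_n$ and $\bar P_n$ satisfy
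\[
n\int\Big(\sqrt{dP_n^\xi}-\sqrt{d\bar P_n^\xi}\Big)^2\to\tfrac14\|E_0[\tilde h\mid\xi_i]\|^2 .
\]
The square root of the left-hand side bounds the total variation distance between the $n$-fold products. Since $p_n^\circ$ is a valid $p$-value under $\bar P_n$,
\[
\limsup_nP_n\{p_n^\circ\le x\}\le x+\tfrac12\|E_0[\tilde h\mid\xi_i]\| .
\]
On $\{T_i<u\}$, the conditional expectation equals $\tilde h$. On the complement, because $E_0[\tilde h\mid X_i,Y_i]=0$, it equals
\[
-E_0[\tilde h\Ind\{T_i<u\}\mid X_i,Y_i]\big/P\{T_i\ge u\mid X_i\},
\]
and the denominator is at least $e^{-\kappa_0\Lambda(\tmax)}$. Its norm is thus at most a constant times $\|\tilde h\Ind\{T_i<u\}\|$. As $T_i$ is continuously distributed, we may let $P\{T_i<u\}\downarrow0$. This gives $\limsup_nP_n\{p_n^\circ\le x\}\le x$ for every $x\ge0$. The proof of Theorem 3.1 of ST shows that $\sum_i|\omega_{i,n}(\hat\beta_n)-\omega_{i,n}(\beta)|=o_P(1)$ when the covariates are bounded and $\hat\beta_n$ is consistent. Their feasible $p$-value is therefore $p_n^\circ+o_P(1)$, and it obeys the same bound. \qed

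\subsection{Proof of Theorem \ref{t:np}}

The proofs of Theorem \ref{t:exact}(a) and Theorem \ref{t:power}(a)--(b) used only Condition G, so it suffices to verify that condition. After adding a constant to the $\theta_s$ and rescaling $\lambda$, we have $1\le\exp\theta_s\le\kappa_0$ on a cube containing the support of $X_i$. By the multivariate Jackson theorem, a function with $p$ continuous derivatives can be approximated uniformly on a cube, with error $O(K^{-p})$, by polynomials of degree at most $K$. Apply this to $\theta_s$ and $\exp\theta_s$ with $p=2D+1$. The error is $n^{-1-1/(2D)+o(1)}=o(\delta)$, so Condition H holds for large $n$. Inequality \eqref{eq:K} also holds for large $n$. Finally, $b\ge\sqrt n/(\log n)^3$ and $K^D\log n=O(\sqrt n/(\log n)^4)=o(b)$. \qed

\subsection{Proof of Theorem \ref{t:fast}}

Let $\mathcal H$ be generated by $X$ and the unordered dates of each group. As in \eqref{eq:lik}, the distribution of $A$ given $\mathcal H$ is the one described in Section \ref{sec:fast} with $f$ in place of $\hat f$.

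The integral in \eqref{eq:fx} is a sum of at most $\tmax$ terms, each the product of $\exp(x_s'\beta)$ and an increment of $\Lambda$. Hence, on bounded sets and uniformly in $t$, the function $f(t,\cdot)$ is Lipschitz, and $(\hat f-f)(t,\cdot)$ has Lipschitz constant $O_P(n^{-1/2})$ by \eqref{eq:rootn}. Let $x_0$ be a point in the cube of a given group. The sum over the group of $(\hat f-f)(a_i,x_0)$ is the same for all permutations. The sum of $(\hat f-f)(a_i,X_i)$ therefore varies over permutations by $O_P(\nu\eta/\sqrt n)$, uniformly over groups. By Hoeffding's lemma, two distributions whose log ratio lies in an interval of length $x$ have divergence at most $x^2/8$. Summing over the at most $n/\nu$ full groups, the divergence between the true and estimated distributions is $O_P(\nu\eta^2)=o_P(1)$. Thus $\tilde p_n$ differs by $o_P(1)$ from the $p$-value based on the true distribution. Under $H_0$ the latter is exactly uniform by \eqref{eq:ci}, which proves the first claim.

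For the second claim we verify the hypotheses of Lemma \ref{l:clt}. In (i), the groups contribute terms that are independent and centered given $\mathcal H$. Each is $O(\nu\eta)$, because $\psi$ is Lipschitz on bounded sets. The variance of the sum is $O(n\nu\eta^2)=o(n)$.

In (ii), the groups contribute independent terms given $X$, so the sum has conditional variance $O(n\nu)=o(n^2)$. It remains to bound its conditional mean. The singletons number $O(\nu\sqrt n)=o(n)$. In a full group, $A_i'=A_{\pi(i)}$ for a random permutation $\pi$ whose distribution given $(X,A)$ is within $O(\nu\eta)$ of uniform, because $f(t,\cdot)$ is Lipschitz. For the same reason, the distributions of $A_i$ and $A_j$ given $X$ are within $O(\eta)$ in total variation when $i$ and $j$ are in the same group. Hence $E[\chi(X_i,A_i,A_j)\mid X]=O(\eta)$ for $j\ne i$, and
\[
E[\chi(X_i,A_i,A_i')\mid X]=O(\nu\eta+1/\nu)=o(1).
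\]
Lemma \ref{l:clt} applies, and contiguity and Le Cam's third lemma finish the proof as in Theorem \ref{t:power}(a). \qed

\end{document}
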